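# A Short Proof of the Ceiling Point Theorem for Two-Variable Integer Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Saltzman and Hillier showed that, in a bounded two-variable integer linear program with a nonzero objective, every optimal solution is a 1-ceiling point of a constraint that meets each integer unit square containing a given optimum of the linear programming relaxation. Their proof verifies four inequalities in each of nine subcases. This report proves the full theorem by a short convexity argument and one division with remainder. Neither boundedness nor rationality of the data is needed. An explicit example also shows that the extension conjectured by the same authors is false in every dimension $n\ge3$.

## 1. Introduction and Overview

This report concerns the location of the optimal solutions of

$$
\begin{aligned}
\text{maximize } & c^Tx\\
\text{subject to } & Ax\le b\\
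& x\ge0,\quad x\text{ integer},
\end{aligned}
\qquad (ILP)
$$

where $x$ has $n$ components. Dropping integrality gives the relaxation $(LP_R)$, and $\bar x$ will denote any optimal solution of the relaxation.

If $c\ne0$, some unit step along a coordinate axis increases the objective. Taken from an optimal integer solution, this step must violate a constraint, and the solution is called a 1-ceiling point of that constraint. Saltzman and Hillier [SH1] developed this observation and based two algorithms on it [SH2, SH3]. The principal result of their first report [SH1, Theorem 4] is that, when $n=2$, every optimal solution is a 1-ceiling point of a constraint passing close to $\bar x$. Our purpose is to simplify their proof, which is the only earlier one known to us.

Section 2 gives the definitions, and Section 3 contains the complete proof. Section 4 examines the hypotheses and shows that the theorem does not extend to three or more variables. Section 5 follows the proof through a numerical example.

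## 2. Ceiling Points and Unit Hypercubes

All constraints, including the nonnegativity constraints, are written as $a_i^Tx\le b_i$ and treated alike. Constraint $(i)$ *intersects* a set if $a_i^Tx=b_i$ at some point of the set. We write $e_j$ for the $j^{th}$ unit vector and $\|a\|\equiv\max_j|a_j|$.

**Definition 1** ([SH1, Definition 3], with $d=1$) An integer vector $y$ is a *1-ceiling point* of constraint $(i)$, or a 1-$CP(i)$, if

$$a_i^Ty\le b_i<a_i^Ty+\|a_i\|.$$

Thus $y$ satisfies the constraint, while at least one of its neighbors $y\pm e_j$ does not.

**Definition 2** The *rounding box* of $\bar x$ is

$$B\equiv\{x\mid \lfloor\bar x_j\rfloor\le x_j\le\lceil\bar x_j\rceil,\ j=1,\dots,n\}.$$

As in [SH1], a $UHC[\bar x]$ is a closed unit hypercube that has integer vertices and contains $\bar x$. There are $2^\kappa$ of them, where $\kappa$ is the number of integer components of $\bar x$. Their common part is $B$, so a constraint that intersects $B$ intersects every one of them. †

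† The integer points of $B$ form the "integer neighborhood" of $\bar x$, a notion from discrete convexity [FT]. Kimura and Nakayama [KN] study when this neighborhood contains an optimal solution. They round $\bar x$ toward an integer optimum, and the point $u$ below is a rounding of the same kind. No result of these papers is used here.

## 3. Search Constraints in the Plane

We first find an integer point about halfway between the origin and a vertical unit segment.

**Lemma 1a** Let $u=(p,k)$ and $v=(p,k+1)$, where $p\ge2$ and $k$ are integers. Then there are $\alpha,\beta\ge0$, not both zero, such that $(\alpha u+\beta v)/p$ is an integer point and

$$\alpha+\beta+\max\{\alpha,\beta\}\le p.$$

**Proof:** Let $s=\lfloor p/2\rfloor$, and choose $r\in\{0,\dots,p-1\}$ so that $p$ divides $sk+r$. Then $z\equiv(s,(sk+r)/p)$ and $v-z$ are integer points, and

$$z=\frac{(s-r)u+rv}{p},\qquad v-z=\frac{(r-s)u+(p-r)v}{p}.$$

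Take $(\alpha,\beta)$ from the first expression if $r\le s$, and from the second otherwise. Since $p\le2s+1$, both coefficients lie in $[0,s]$. Their sum is $s$ or $p-s$, so it is positive and at most $p-s$. ∎

**Theorem 1** (Saltzman and Hillier) Suppose $n=2$ and $c\ne0$. Let $\bar x$ be optimal for $(LP_R)$ and let $y$ be optimal for $(ILP)$. Then $y$ is a 1-$CP(i)$ for some constraint $(i)$ that intersects $B$, and hence intersects all $2^\kappa$ of the $UHC[\bar x]$'s.

**Proof:** Translate the whole problem, nonnegativity constraints included, so that $y=0$. Call a constraint *near* if it intersects $B$ and *far* otherwise. A far constraint holds at $\bar x$ and is nowhere binding on the convex set $B$, so it holds throughout $B$. Let $N$ be the convex region defined by the near constraints alone.

Assume the conclusion is false. By Definition 1,

$$\|a_i\|\le b_i\quad\text{for every near constraint }(i),\tag{$*$}$$

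so $N$ contains $0$, $\pm e_1$ and $\pm e_2$. We shall find a feasible integer point with positive objective value, contradicting the optimality of $y$.

*Step 1: Move to a grid line.* The far constraints are slack at $\bar x$. Therefore $\bar x$ maximizes $c^Tx$ over $N$ locally, and by convexity globally. Choose $e\in\{\pm e_1,\pm e_2\}$ with $c^Te=\|c\|$. Since $e\in N$, the segment from $\bar x$ to $e$ lies in $N$, and $c^Tx\ge\|c\|$ all along it. Let $w$ be the first point of this segment that has an integer component (possibly $w=\bar x$). No component has yet crossed an integer, so

$$w\in B\cap N\quad\text{and}\quad c^Tw\ge\|c\|>0.$$

Interchanging or reversing the coordinate axes preserves everything above. We may therefore assume that $w=(p,q)$, with $p,q\ge0$ and $p$ an integer.

*Step 2: Round.* The points $u\equiv(p,\lfloor q\rfloor)$ and $v\equiv(p,\lceil q\rceil)$ lie in $B$. Each differs from $w$ only in its second component, and there by less than 1, so $c^Tu>0$ and $c^Tv>0$. Moreover, $0$, $u$ and $v$ all satisfy the far constraints. Hence every nonzero point of $T\equiv\operatorname{conv}\{0,u,v\}$ satisfies the far constraints and has positive objective value. It remains to find a nonzero integer point in $T\cap N$.

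If $q$ is an integer, then $u=w$ is such a point. If $p\le1$, then $u$ again serves, because it lies between $(p,0)\in N$ and $w\in N$.

*Step 3: Go halfway.* Otherwise $p\ge2$ and $v=u+e_2$, so Lemma 1a gives an integer point $x^*\equiv(\alpha u+\beta v)/p$ in $T$. It is nonzero, since its first component is $\alpha+\beta$.

Let $(i)$ be a near constraint. Because $w\in N$ lies between $u$ and $v$, one of $a_i^Tu$ and $a_i^Tv$ is at most $b_i$. The two values differ by $|a_{i2}|$, so by $(*)$ the other is at most $2b_i$. As $b_i\ge0$, it follows that

$$a_i^Tx^*\le\frac{\alpha+\beta+\max\{\alpha,\beta\}}{p}\,b_i\le b_i.$$

Thus $x^*\in T\cap N$, which gives the contradiction. ∎

The outline of this argument is due to Saltzman and Hillier. They too separate the constraints close to $\bar x$ from the others, and contradict optimality with an integer point about midway between $y$ and $\bar x$. Their proof intersects families of cones, and chooses the integer point according to an edge of the unit square, the slope of its direction from $y$, and a parity. Here Step 1 replaces the square by a single unit segment. The far constraints and the objective are then settled for all of $T$ at once, and one inequality covers every near constraint.

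## 4. Underlying Assumptions

The proof uses the existence of $\bar x$ and $y$, but not boundedness of the feasible region or rationality of the data. It does not require $\bar x$ to be unique, a vertex, or non-integer. The condition $c\neq0$ is needed, as noted in [SH1], since with $c=0$ even integer points deep inside the feasible region are optimal.

The remaining hypothesis is $n=2$. Conjecture 4a of [SH1] asserts that, for non-empty, bounded problems with $c\ne0$ and $n\ge3$, every optimal solution is still a 1-ceiling point of a constraint intersecting each $UHC[\bar x]$. The next theorem disproves this.

**Theorem 2** For every $n\ge3$ there is an $(ILP)$ with integer data and $c\ne0$ such that

(a) $(LP_R)$ has a bounded, full-dimensional feasible region and a unique optimal solution $\bar x$, which has no integer component;

(b) $(ILP)$ has a unique optimal solution $y$; and

(c) $y$ is not a 1-$CP(i)$ for any constraint $(i)$ that intersects $UHC[\bar x]$.

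**Proof:** Maximize $x_1+\sum_{j=4}^nx_j$ over the nonnegative integer vectors satisfying

$$
\begin{aligned}
-5x_1-2x_2+5x_3&\le5 &&(1)\\
7x_1-7x_2+4x_3&\le7 &&(2)\\
7x_1+7x_2-6x_3&\le7 &&(3)\\
x_1-x_3&\le0 &&(4)\\
-8x_1+x_2+x_3&\le0 &&(5)\\
-x_1+x_j&\le1,\quad j=4,\dots,n\qquad &&(6)\\
-4x_1+x_j&\le0,\quad j=4,\dots,n. &&(7)
\end{aligned}
$$

When $n=3$, the objective is $x_1$, and (6) and (7) are absent.

(a) Adding (1), (2) and (3) with weights 14, 23 and 27 gives $280x_1\le420$, *i.e.*, $x_1\le\frac32$. With (5), (6) and $x\ge0$, this bounds the region and gives $x_j\le\frac52$ for $j\ge4$. The feasible point

$$\bar x=\left(\tfrac32,\tfrac52,\tfrac72,\tfrac52,\dots,\tfrac52\right)$$

attains these bounds and so is optimal. Any optimal point must also attain them, which makes (1)–(3) binding. Constraints (2) and (3) then force $x_2=\frac52$ and $x_3=\frac72$, so $\bar x$ is unique. The region is full-dimensional because $\bar x/2$ satisfies every constraint strictly.

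(b) A feasible integer point has $x_1\in\{0,1\}$. If $x_1=1$, then (1)–(4) become

$$5x_3\le10+2x_2,\qquad 4x_3\le7x_2\le6x_3,\qquad x_3\ge1.$$

Hence $35x_3\le70+12x_3$, so $x_3\in\{1,2,3\}$, and $7x_2$ lies in $[4,6]$, $[8,12]$ or $[12,18]$, respectively. The only possibility is $(x_2,x_3)=(2,3)$, which violates (1). Therefore $x_1=0$, and (5) and (7) leave $y=0$ as the only feasible integer point.

(c) Here $UHC[\bar x]=[1,2]\times[2,3]\times[3,4]\times[2,3]^{n-3}$. Constraints (4), (5), (7) and the nonnegativity constraints have slack at least 1 throughout this hypercube, so they do not intersect it. Each of (1), (2), (3) and (6) has $b_i=\|a_i\|$, so $y=0$ is not a 1-ceiling point of any of them. ∎

## 5. Summary of the Proof with an Example

The proof of Theorem 1 is constructive. Given $\bar x$ and a feasible integer point in the plane that is not a 1-ceiling point of any near constraint, it produces a better feasible integer point. Consider

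$$\max\{x_1\mid -x_1+7x_2\le7,\ \ 5x_1-7x_2\le7,\ \ x_2\le x_1\le5x_2,\ \ x\ge0,\ x\text{ integer}\}.$$

Here $\bar x=(\frac72,\frac32)$ and $B=[3,4]\times[1,2]$. Only the first two constraints are near, and $y=0$ is a 1-ceiling point of neither. Its improving neighbor $e=(1,0)$ is cut off by the far constraint $x_1\le5x_2$.

Step 1 moves from $\bar x$ toward $e$ and stops at $w=(3,\frac65)$. Step 2 gives $u=(3,1)$ and $v=(3,2)$, each of which violates a near constraint. In Step 3, Lemma 1a is applied with $p=3$ and $k=1$, so that $s=1$, $r=2$ and $z=(1,1)$. Since $r>s$, the point selected is

$$x^*=v-z=(u+v)/3=(2,1),$$

which is feasible and better than $y$. In every instance the better point is one of $u$, $z$ and $v-z$.
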